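# Two Gradients Beyond 1/e, Three for 1/2: Online Non-Monotone DR-Submodular Maximization with Announced Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Online algorithms for nonnegative, non-monotone DR-submodular maximization reach coefficients above $1/e$ by drawing one gradient query at random from a continuum of points. We determine how many points are needed when they are announced at the start of each round and supply the only feedback. On compact convex down-closed sets the answer is two. A deterministic learner with two feasible gradients per round attains the coefficient $(29+6\sqrt6)/108>0.4046$, whereas every one-point learner has linear regret at coefficient $1/3$ on some matroid polytope. On the cube, the optimal coefficient $1/2$ requires exactly three points. The action and the constant points $\frac14\mathbf 1$ and $\frac34\mathbf 1$ suffice, whereas in some fixed dimension every two-point learner has linear regret at a coefficient strictly below $1/2$. Both algorithms have approximate regret at most $DB\sqrt T$, where $D$ is the diameter and $B$ the gradient bound. Both lower bounds permit randomized actions, infeasible queries, and unlimited computation.

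## 1 Introduction

In online DR-submodular maximization, a learner commits to an action before learning anything about the current reward function. For non-monotone rewards on down-closed convex sets, Lu et al. (2026) obtained the coefficient $1/e$ with one feasible gradient per round. Anonymous (2026) improved it to $0.4013$, with regret $O(DB\sqrt{dT})$. That algorithm randomizes between two actions and samples its query from a trajectory and $2d$ coordinate segments. The larger coefficients of Aggarwal & Lu (2026) and Aggarwal & Du (2026) also come from sampling along paths, which may leave the feasible set.

Each of these algorithms evaluates one gradient, but its guarantee involves the gradients at all the points it might have chosen. We ask how small that set of points can be. A *$k$-point learner* announces at most $k$ query points before the current function is fixed. This model includes deterministic learners with $k$ nonadaptive queries per round. It also includes one-query learners whose sampler has at most $k$ atoms, determined by the public history.

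We obtain two exact answers:

$$
\begin{aligned}
&\text{least }k\text{ for a coefficient above }1/e\text{ on all down-closed convex sets}&&=2,\\
&\text{least }k\text{ for the coefficient }1/2\text{ on all cubes}&&=3.
\end{aligned}
\tag{1}
$$

**Why few points are harder than few queries.** Sampling estimates a path integral without bias. Replacing the integral by a finite sum normally loses part of the coefficient, since the adversary can bend the function between the announced points. One might therefore expect that no dimension-independent number of points attains a sharp constant such as $1/2$. The second line of (1) shows that three do.

**Technical novelty: comparisons without quadrature.** We split each coordinate into a part inside the comparator and a part outside it. We then extrapolate function values in one part while holding the other fixed. The unobserved values cancel or are bounded in terms of the comparator's value, so only two or three gradients remain.

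**Technical novelty: a rank obstruction.** A symmetry construction and a duality argument turn a successful two-point learner into a first-order certificate on three groups of coordinates. Cut functions and their bent versions force both queries to equal $1/2$ on one group. A certain $2\times2$ matrix must then be singular, nearly symmetric, and have diagonal entries of opposite signs. These requirements are incompatible.

**Contributions.**

1. Theorems 3.3 and 3.4 give a two-point comparison above $0.4046$ on down-closed sets and a three-point comparison at $1/2$ on the cube.
2. Theorem 4.1 turns them into deterministic algorithms and into randomized one-query algorithms. In the model of Anonymous (2026), this increases the coefficient, removes the factor $\sqrt d$, and reduces the randomness to one fair coin per round.
3. Theorems 5.2 and 5.3 show that neither number of points can be reduced.

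**Table 1.** Online coefficients and the points that may be queried in a round.

| Domain | Reference | Coefficient | Query points | Queries feasible |
|---|---|---|---|---|
| Down-closed | Lu et al. (2026) | $1/e$ | continuum | yes |
| | Anonymous (2026) | $0.4013$ | continuum | yes |
| | Aggarwal & Du (2026) | $2\sqrt3-3$ | continuum | no |
| | Theorems 3.3, 4.1 | $0.4046$ | 2 | yes |
| | Theorem 5.2 | below $1/3$ for every learner | 1 | not required |
| Cube | Aggarwal & Lu (2026) | $1/2$ | continuum | yes |
| | Theorems 3.4, 4.1 | $1/2$ | 3 | yes |
| | Theorem 5.3 | below $1/2$ for every learner | 2 | yes |

**Relation to prior techniques.** The passage from a comparison to a regret bound is due to Pedramfar & Aggarwal (2024) and uses the projected ascent of Zinkevich (2003). The map $x/(1+x)$ appears in Anonymous (2026) and Aggarwal & Lu (2026). Lemma 3.1 is the continuous form of a sampling lemma of Buchbinder et al. (2014). Lemma 5.1 adapts the symmetry-gap method (Feige et al., 2011; Vondrák, 2013), imposing symmetry only at the announced points. Appendix A discusses further connections.

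## 2 Problem and feedback model

The feasible set $\mathcal K\subseteq[0,1]^d$ is compact, convex, and down-closed, with diameter $D>0$. Vector operations are coordinatewise, $\odot$ is the coordinatewise product, and a scalar in a vector argument denotes a constant vector.

Rewards $f_t:[0,1]^d\to\mathbb R_{\ge0}$ are continuously differentiable and DR-submodular, meaning that $\nabla f_t(a)\ge\nabla f_t(b)$ whenever $a\le b$. Their gradients have norm at most $B>0$ on $\mathcal K$. Such functions have diminishing increments and are concave along segments with comparable endpoints. In particular,

$$
f(b)\le f(a)+\langle\nabla f(a),b-a\rangle\qquad\text{if }a\le b\text{ or }b\le a. \tag{2}
$$

Composition with a linear map having nonnegative entries preserves DR-submodularity.

Round $t$ of a **$k$-point learner** proceeds as follows.

1. The learner announces a set $Z_t\subseteq[0,1]^d$ of at most $k$ points.
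2. The adversary fixes $f_t$.
3. The learner chooses $p_t\in\mathcal K$, possibly using fresh private randomness.
4. The learner receives $f_t(z)$ and $\nabla f_t(z)$ for each $z\in Z_t$.

Thus queries are nonadaptive within a round, and the reward is observed only if $p_t\in Z_t$. Assuming $\mathbb Ef_t(0)<\infty$, define

$$
\mathrm{Reg}_\alpha(T)=\mathbb E\Big[\alpha\max_{o\in\mathcal K}\sum_{t=1}^Tf_t(o)-\sum_{t=1}^Tf_t(p_t)\Big].
$$

A learner attains the coefficient $\alpha$ if its worst-case regret is at most $o(T)$.

## 3 First-order comparisons with two and three gradients

Fix a reward $f$, a state $x$, and a comparator $o$. For $u,v\in[0,1]^d$, put

$$
g(u,v)=f\big(o\odot u+(\mathbf 1-o)\odot v\big).
$$

This function is nonnegative and DR-submodular, with $g(1,0)=f(o)$ and $g(z,z)=f(z)$. It is used only in the analysis.

### 3.1 A feasible two-point comparison

**Lemma 3.1.** *Let $\varphi$ be nonnegative and DR-submodular on $[0,1]^d$. If a random point $V$ of the cube satisfies $\mathbb EV\le q\mathbf 1$, then $\mathbb E\varphi(V)\ge(1-q)\varphi(0)$.*

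*Proof.* Order the coordinates so that $q_i=\mathbb EV_i$ is nonincreasing, and set $q_{d+1}=0$. Let $\varphi_i$ be the value at the indicator of the first $i$ coordinates. Raise the coordinates from $0$ to $V$ in this order. Diminishing increments and concavity give $\varphi(V)\ge\varphi_0+\sum_iV_i(\varphi_i-\varphi_{i-1})$. The expectation of the right side is $(1-q_1)\varphi_0+\sum_i(q_i-q_{i+1})\varphi_i\ge(1-q)\varphi_0$. □

Let $\alpha_*=(29+6\sqrt6)/108$. Define the action $p$ and a second query point $L$ coordinatewise by

$$
(p,L)=
\begin{cases}
\left(\dfrac{x}{1+x},\ \dfrac{x(4-5x)}{5(1-x^2)}\right),&0\le x\le\frac57,\\[3mm]
\left(\dfrac{5+203x}{240+168x},\ \dfrac18\right),&\frac57<x\le1.
\end{cases}
\tag{3}
$$

The proof also uses

$$
h=p-L,\quad \omega=p+\frac{5h(1-x)}x,\quad \rho=20(1-p)-25h,\quad \zeta=\frac{6(1-\omega)}{25},\quad w=\frac{(3p-1)_+}2.
$$

At $x=0$, the quotients $h/x$ and $L/x$ take their limiting values $1/5$ and $4/5$. Appendix B verifies the following scalar facts.

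**Lemma 3.2.** *For every $x\in[0,1]$,*

$$
0\le\zeta\le L\le p\le x,\qquad p\le\omega\le1,\qquad \rho\ge0,\qquad h/x\le3/5,
$$

$$
\rho+25\zeta=25L/x,\qquad 20L+6w\le26-54\alpha_*.
$$

**Theorem 3.3 (Two-point comparison).** *For all $x,o\in\mathcal K$, the points $p$ and $L$ in (3) belong to $[0,x]\subseteq\mathcal K$, and*

$$
\alpha_*f(o)-f(p)\le\Big\langle\frac{5h}{6x}\odot\nabla f(p)+\frac{25L}{54x}\odot\nabla f(L),\ o-x\Big\rangle. \tag{4}
$$

*Proof.* Feasibility is part of Lemma 3.2. Write $R=\nabla f(p)$ and $A=\nabla f(L)$. Three applications of (2) give

$$
\begin{aligned}
g(p,L)&\le f(p)-\langle R,h\odot(\mathbf 1-o)\rangle,\\
g(\omega,p)&\le f(p)+\langle R,(\omega-p)\odot o\rangle,\\
g(\zeta,0)&\le f(L)+\langle A,\zeta\odot o-L\rangle.
\end{aligned}
\tag{5}
$$

Next, hold the second argument at $L$ and extrapolate from $L$ through $p$ to $y=p+\frac54h=\mathbf 1-\rho/20$. Concavity gives $g(y,L)\le\frac94g(p,L)-\frac54f(L)$. Between $(y,L)$ and $(1,L)$, the gradient of $f$ is at most $A$. Hence

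$$
20g(1,L)\le45g(p,L)-25f(L)+\langle A,\rho\odot o\rangle. \tag{6}
$$

Add the inequalities in (5) to (6), with weights $45$, $9$, and $25$. The values $g(p,L)$ and $f(L)$ cancel. By the definition of $\omega$ and the identity in Lemma 3.2,

$$
20g(1,L)+9g(\omega,p)+25g(\zeta,0)\le54f(p)+\Big\langle\frac{45h}x\odot R+\frac{25L}x\odot A,\ o-x\Big\rangle. \tag{7}
$$

It remains to bound the left side from below. We have $p=\frac23w+\frac13\min\{3p,1\}$, and these two points are comparable. Concavity and nonnegativity give

$$
9g(\omega,p)\ge6g(\omega,w),\qquad 25g(\zeta,0)\ge6g(1-\omega,0).
$$

Diminishing increments and $g(0,0)\ge0$ give $g(\omega,w)+g(1-\omega,0)\ge g(1,w)$. So the left side of (7) is at least $20g(1,L)+6g(1,w)$.

Apply Lemma 3.1 to $g(1,\cdot)$, taking $V=L$ with probability $20/26$ and $V=w$ otherwise. By Lemma 3.2,

$$
20g(1,L)+6g(1,w)\ge\big(26-\|20L+6w\|_\infty\big)f(o)\ge54\alpha_*f(o).
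$$

Dividing by $54$ proves (4). □

### 3.2 An exact three-point comparison on the cube

**Theorem 3.4 (Three-point comparison).** *For $x\in[0,1]^d$, let*

$$
r=\tfrac14\mathbf 1+\tfrac12x,\qquad H=(\mathbf 1-x)\odot\nabla f(\tfrac14\mathbf 1)+x\odot\nabla f(\tfrac34\mathbf 1).
$$

*Then, for every $o\in[0,1]^d$,*

$$
\tfrac12f(o)+\tfrac14f(0)+\tfrac14f(\mathbf 1)-f(r)\le\tfrac14\langle\nabla f(r)+H,\ o-x\rangle. \tag{8}
$$

*Proof.* Write $A=\nabla f(\frac14\mathbf 1)$ and $C=\nabla f(\frac34\mathbf 1)$. Concavity of $g(\cdot,0)$ and $g(1,\cdot)$ along the diagonal gives

$$
2f(o)+f(0)+f(\mathbf 1)\le g(\tfrac14,0)+g(\tfrac34,0)+g(1,\tfrac14)+g(1,\tfrac34). \tag{9}
$$

Since $\frac14\le r\le\frac34$, inequality (2) gives

$$
g(r,\tfrac14)+g(\tfrac34,r)\le2f(r)+\tfrac12\langle\nabla f(r),o-x\rangle. \tag{10}
$$

We connect these bounds with two inequalities:

$$
\big[g(1,\tfrac14)-g(r,\tfrac14)\big]+\big[g(1,\tfrac34)-g(\tfrac34,\tfrac34)\big]-\big[g(r,\tfrac14)-g(\tfrac14,\tfrac14)\big]\le\langle H,(\mathbf 1-x)\odot o\rangle, \tag{11}
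$$

$$
\big[g(\tfrac34,0)-g(\tfrac34,r)\big]+\big[g(\tfrac14,0)-g(\tfrac14,\tfrac14)\big]-\big[g(\tfrac34,r)-g(\tfrac34,\tfrac34)\big]\le-\langle H,x\odot(\mathbf 1-o)\rangle. \tag{12}
$$

Let $X,Y,Z$ be the averages of $\nabla f$ along the three segments in (11), in the displayed order. The left side equals $\sum_io_i[(1-r_i)X_i+\frac14Y_i-\frac12x_iZ_i]$. Comparing the segments coordinatewise gives $X\le Z\le A$ and $Y\le C\le Z$. Since $x_i(1-x_i)\le\frac14$,

$$
\begin{aligned}
(1-r_i)X_i+\tfrac14Y_i-\tfrac12x_iZ_i
&\le(\tfrac34-x_i)Z_i+x_i(1-x_i)C_i+\big(\tfrac14-x_i(1-x_i)\big)Z_i\\
&=(1-x_i)^2Z_i+x_i(1-x_i)C_i\\
&\le(1-x_i)H_i.
\end{aligned}
$$

This proves (11). Applying (11) to the DR-submodular function $z\mapsto f(\mathbf 1-z)$, with state $\mathbf 1-x$ and comparator $\mathbf 1-o$, gives (12).

In the sum of (11) and (12), the diagonal values cancel. Hence the right side of (9) is at most $2g(r,\frac14)+2g(\frac34,r)+\langle H,o-x\rangle$. Apply (10) and divide by four. □

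## 4 Online regret from the comparisons

After the nonnegative endpoint values in (8) are dropped, both comparisons have the form

$$
\alpha f(o)-f(z^1(x))\le\Big\langle\sum_{j=1}^k\lambda^j(x)\odot\nabla f(z^j(x)),\ o-x\Big\rangle,\qquad 0\le\lambda^j(x)\le\tfrac1k, \tag{13}
$$

with feasible points $z^j(x)$. Here $(\alpha,k)=(\alpha_*,2)$ on down-closed sets and $(\alpha,k)=(\frac12,3)$ on the cube. In the first case the weight bound follows from $h/x\le3/5$ and $L\le x$.

**Algorithm 1.** Set $x_1=0$ and $\eta=D/(B\sqrt T)$. In round $t$:

1. Announce $z^1(x_t),\dots,z^k(x_t)$ and play $z^1(x_t)$.
2. Form $G_t=\sum_j\lambda^j(x_t)\odot\nabla f_t(z^j(x_t))$.
3. Set $x_{t+1}=\Pi_{\mathcal K}(x_t+\eta G_t)$, where $\Pi_{\mathcal K}$ is Euclidean projection.

The *one-query variant* draws $j$ uniformly from $\{1,\dots,k\}$ after $f_t$ is fixed. It replaces $G_t$ by $\widehat G_t=k\lambda^j(x_t)\odot\nabla f_t(z^j(x_t))$.

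**Theorem 4.1.** *For either pair $(\alpha,k)$, Algorithm 1 is deterministic and has $\mathrm{Reg}_\alpha(T)\le DB\sqrt T$ on every reward sequence. The one-query variant satisfies the same bound against oblivious adversaries. It satisfies the bound $2DB\sqrt T$ against adaptive adversaries that do not see the current draw.*

*Proof.* By (13), both $G_t$ and $\widehat G_t$ have norm at most $B$. For the deterministic algorithm, write $\widehat G_t=G_t$. Projection is nonexpansive, so

$$
\|x_{t+1}-o\|^2\le\|x_t-o\|^2-2\eta\langle\widehat G_t,o-x_t\rangle+\eta^2B^2.
$$

Summing gives $\sum_t\langle\widehat G_t,o-x_t\rangle\le DB\sqrt T$ for all $o\in\mathcal K$. Together with (13), this proves the deterministic claim.

In the variant, $e_t=G_t-\widehat G_t$ is a martingale difference with $\mathbb E\|e_t\|^2\le B^2$ and $\mathbb E\langle e_t,x_t\rangle=0$. For a hindsight maximizer $o^*$, the additional regret term is $\mathbb E\langle\sum_te_t,o^*\rangle$. It vanishes when $o^*$ is fixed in advance. In general it is at most $D\,\mathbb E\|\sum_te_t\|\le DB\sqrt T$, as in Anonymous (2026). □

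For a fixed objective, run Algorithm 1 for $\lceil D^2B^2/\varepsilon^2\rceil$ rounds and return a uniformly chosen action. Its expected value is at least $\alpha\max_{\mathcal K}f-\varepsilon$.

## 5 Lower bounds for one and two points

### 5.1 Hiding a comparator at the announced points

Divide the coordinates into $n$ pools of equal size. A hidden comparator will contain a rational fraction $x_i\in(0,1)$ of pool $i$. Let $u_i$ and $v_i$ denote the averages of a point over the parts of that pool inside and outside the comparator. The average over the whole pool is $y_i=x_iu_i+(1-x_i)v_i$.

Let $\mathcal C$ be the cone of nonnegative $C^\infty$ DR-submodular functions $F(u,v)$ on $[0,1]^{2n}$. Define

$$
\Delta_iF(z)=(1-x_i)\,\partial_{u_i}F(z,z)-x_i\,\partial_{v_i}F(z,z).
$$

Call $F$ *balanced at $z$* if $\Delta_iF(z)=0$ for all $i$. Equivalently, its tangent affine function at $(z,z)$ depends only on $y$.

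**Lemma 5.1.** *Let $P\subseteq[0,1]^n$ be compact, convex, and down-closed, with $x\in P$. Suppose that for all $z^1,\dots,z^k\in[0,1]^n$, some $F\in\mathcal C$ is balanced at every $z^j$ and satisfies*

$$
\max_{p\in P}F(p,p)<\alpha F(1,0). \tag{14}
$$

*Then there are a pool size, a gradient bound $B$, and constants $\alpha'<\alpha$ and $c>0$ with the following property. On the set $\mathcal K$ of points whose pool averages lie in $P$, every $k$-point learner has $\mathrm{Reg}_{\alpha'}(T)\ge cT$ for every $T$ against some adversary. The adversary can be oblivious if earlier answers determine the announced points.*

*Proof sketch.* A small modification makes $F$ depend only on $y$ near each query. By compactness, finitely many functions cover all possible announcements. For a random comparator, concentration places each query in the corresponding neighborhood. The adversary symmetrizes its function in the remaining rare cases, so no information about the comparator accumulates over time. The full argument is in Appendix C. □

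For example, take $n=1$, $x_1=\frac12$, $P=[0,1]$, and the cut function $F=u(1-v)+v(1-u)$ of Feige et al. (2011). It is balanced everywhere, and its diagonal maximum is $\frac12F(1,0)$. Thus no fixed number of points gives a coefficient above $1/2$ on all cubes.

### 5.2 One point does not reach 1/e

**Theorem 5.2.** *There are a partition matroid polytope, a gradient bound, and constants $\alpha<1/3$ and $c>0$ such that every one-point learner has worst-case regret $\mathrm{Reg}_\alpha(T)\ge cT$ for every $T$.*

*Proof sketch.* The comparator contains almost all of one pool and very little of another. If the query is large on the first pool, the adversary penalizes the few coordinates that the comparator omits. If it is small, the adversary rewards that pool's average. Both functions can be balanced at the query, and a third function handles queries far outside the budget. Appendix D gives the construction. □

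### 5.3 Two points do not reach 1/2

**Theorem 5.3.** *There are a dimension $d$, a gradient bound, and constants $\alpha<1/2$ and $c>0$ such that every two-point learner on $[0,1]^d$ has worst-case regret $\mathrm{Reg}_\alpha(T)\ge cT$ for every $T$.*

*Proof sketch.* If Lemma 5.1 never applies, duality provides a first-order certificate for every choice of densities. A limit argument gives a centered certificate on pools of densities $\frac25,\frac12,\frac35$. Bent cut functions show that both queries equal $\frac12$ on the middle pool. Ordinary cut functions then give the rank obstruction described in the introduction. Appendix E contains the complete proof. □

Theorems 4.1, 5.2, and 5.3 together prove (1).

## 6 Conclusion

With announced, nonadaptive queries, two points per round are necessary and sufficient to pass $1/e$ on down-closed sets. Two feasible points already exceed $0.4013$, with dimension-free regret. On the cube, three points are necessary and sufficient for the optimal coefficient $1/2$. We have not determined the best two-point coefficient on either domain. In particular, Theorem 5.3 uses compactness and gives no numerical value for its gap. It also remains open whether two queries can reach $1/2$ when the second may depend on the first answer.

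## A Additional related work

**Larger query sets.** With queries anywhere in the cube, Aggarwal & Lu (2026) attain $4/9$ on down-closed sets and prove a polynomial-query barrier near $0.4704$. Their barrier also extends symmetry-gap smoothing to gradient feedback. Aggarwal & Du (2026) attain $2\sqrt3-3$, and arXiv:2612.50790 characterizes the optimal offline coefficient. These coefficients exceed ours, but none of these results uses a constant number of announced points. Aggarwal & Du also test comparisons on cut functions to limit downward action maps. Appendix E uses such tests to constrain the queries.

**One gradient.** Restricted local search certifies the coefficient $0.309$ from a single stationary point (Chekuri et al., 2014; Chen et al., 2023). For monotone rewards, Hassani et al. (2017) show that stationary points can lose a factor of two. The second construction in Appendix D combines a loss of that kind with a non-monotone penalty.

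**The cube.** The weights $\frac12,\frac14,\frac14$ in (8) are those of double greedy (Buchbinder et al., 2015). Its online version processes the coordinates one at a time (Roughgarden & Wang, 2018). The parallel version of Chen et al. (2019) uses $\widetilde O(1/\varepsilon)$ rounds of queries for the coefficient $1/2-\varepsilon$. Inequality (8) has no discretization loss.

## B Verification of the two-point maps

*Proof of Lemma 3.2.* The required upper bound on $20L+6w$ is $26-54\alpha_*=(23-6\sqrt6)/2>4.15$.

For $x\le5/7$, substitution gives

$$
\frac hx=\frac1{5(1-x^2)}\le\frac{49}{120},\qquad \omega=1,\qquad\zeta=0,\qquad\rho=\frac{20-25x}{1-x^2}=\frac{25L}x>0.
$$

This proves all assertions except the bound on $20L+6w$. If $w=0$, use

$$
20L=4-\frac{4(2x-1)^2}{1-x^2}\le4.
$$

Otherwise, $20L+6w=(25x-29x^2)/(1-x^2)-3$. The required bound is then equivalent to

$$
54\alpha_*x^2-25x+(29-54\alpha_*)\ge0.
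$$

It holds because the discriminant is $625-(29+6\sqrt6)(29-6\sqrt6)=0$.

For $x>5/7$, put $Q=240+168x$. The map $p$ increases from $5/12$ to $26/51$, so $L\le p\le x$. Also $h<2/5$, so $h/x<3/5$. Substitution gives

$$
\rho=\frac{5325-5250x}Q>0,\qquad 1-\omega=25\cdot\frac{7x-5}Q\cdot\Big(5-\frac1x\Big),\qquad x(\rho+25\zeta)=\frac{750+525x}Q=\frac{25}8.
$$

The two nonconstant factors in $1-\omega$ are nonnegative and increasing. Thus $0\le1-\omega\le25/51$, and $0\le\zeta\le2/17<L$. The inequality $\omega\ge p$ follows from $h\ge0$. Finally, $20L+6w\le\frac52+\frac{27}{17}<4.09$. □

## C Complete proof of Lemma 5.1

### C.1 Flattening at the queries

Fix the queries, discard repetitions, and take $F$ as in the hypothesis. Let $A_j$ be its tangent affine function at $w^j=(z^j,z^j)$. Balance means that $A_j$ depends only on $y$.

Choose a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,-1]$ and $0$ on $[0,\infty)$. For large $J$ and $w=(u,v)$, put

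$$
\chi_j(w)=\psi\Big(\frac{\ln(J\|w-w^j\|)}J\Big),\qquad F_J=F-\sum_j\chi_j\,(F-A_j),
$$

with $\chi_j(w^j)=1$. The cutoffs have disjoint supports of radius at most $1/J$, and $F_J=A_j$ near $w^j$.

At distance $s$ from $w^j$, the function $F-A_j$ is $O(s^2)$ and its gradient is $O(s)$. The first and second derivatives of $\chi_j$ are $O(1/(Js))$ and $O(1/(Js^2))$. Consequently, uniformly on the cube,

$$
F_J=F+O(J^{-2}),\qquad\nabla^2F_J=\Big(1-\sum_j\chi_j\Big)\nabla^2F+O(1/J).
$$

The function

$$
\Theta=n^2+1-\Big(\sum_iy_i\Big)^2 \tag{15}
$$

is at least $1$, depends only on $y$, and has constant, strictly negative Hessian entries. Choose $\eta>0$ small and then $J$ large. Then $F_J+\eta\Theta$ belongs to $\mathcal C$, satisfies (14), and depends only on $y$ near each $w^j$.

The same function works for all sufficiently close tuples of queries. Compactness of $[0,1]^{nk}$ therefore gives a finite family $\mathcal F\subset\mathcal C$ and constants $s_0,c>0$ and $\alpha'<\alpha$ with two properties.

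- For each tuple, some $F\in\mathcal F$ depends only on $y$ in the ball of radius $s_0$ around each $(z^j,z^j)$.
- Every $F\in\mathcal F$ satisfies $\alpha'F(1,0)-\max_{p\in P}F(p,p)\ge2c$.

Fix an ordering of $\mathcal F$.

### C.2 The adversary

Choose the pool size $m$ so that all $x_im$ are integers. Draw $o\in\{0,1\}^{nm}$ by selecting a uniform subset of size $x_im$ in pool $i$. Then $o\in\mathcal K$.

For $z\in[0,1]^{nm}$, let $u(z),v(z),y(z)$ be its inside, outside, and pool averages. The variance bound for sampling without replacement gives, uniformly over fixed $z$,

$$
\mathbb E_o\big\|(u(z),v(z))-(y(z),y(z))\big\|^2=O(1/m). \tag{16}
$$

Given $Z_t$, the adversary takes the first $F\in\mathcal F$ suited to the pool averages of the announced points. If the distance in (16) is below $s_0$ at every announced point, it uses $f_t(z)=F(u(z),v(z))$. Otherwise it uses $f_t(z)=F(y(z),y(z))$. Both functions are smooth, nonnegative, and DR-submodular. Only finitely many functions can occur, so they have a common gradient bound.

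In both cases, $f_t$ agrees with $F(y(\cdot),y(\cdot))$ near every announced point. Hence the answers do not depend on $o$. By induction, neither do the announcements, the selected members of $\mathcal F$, or the actions.

Condition on the learner's randomness. By (16), Markov's inequality, and the Lipschitz continuity of $F$,

$$
\mathbb E_of_t(o)\ge F(1,0)-O(1/m),\qquad\mathbb E_of_t(p_t)\le\max_{p\in P}F(p,p)+O(m^{-1/2}).
$$

For a sufficiently large $m$, independent of $T$ and the learner, we obtain $\mathbb E[\alpha'f_t(o)-f_t(p_t)]\ge c$. Sum over $t$ and fix a value of $o$ that does at least as well as the average. If earlier answers determine each announcement, the resulting reward sequence is fixed in advance. □

## D Complete proof of Theorem 5.2

Use two pools with densities $(1-\varepsilon,\varepsilon)$, where $\varepsilon$ is small and rational. Take $P=[0,1]\times[0,\varepsilon]$, so that $\mathcal K$ is a partition matroid polytope. Write

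$$
a=u_1,\qquad c=v_1,\qquad b=u_2,\qquad s=v_2/\varepsilon.
$$

With subscripts denoting partial derivatives,

$$
\Delta_1F=\varepsilon F_a-(1-\varepsilon)F_c,\qquad \Delta_2F=(1-\varepsilon)F_b-F_s.
$$

The comparator has $(a,c,b,s)=(1,0,1,0)$. Feasible diagonal points have $a=c$, $b\le\varepsilon$, and $s\le1$. Write the query as $(a,c,b,s)=(t,t,\varepsilon\sigma,\sigma)$. All constants hidden in $O(\varepsilon)$ below are absolute.

**Case 1: $\sigma>4$.** Take

$$
F=b+(1-b)\min\{s/4,1\}.
$$

This function has diminishing increments and equals $1$ near the query and at the comparator. Its feasible diagonal values are at most $\frac14+\varepsilon$.

**Case 2: $\sigma\le4$ and $t\ge3/8$.** With $\sigma'=\sigma+\varepsilon$, take

$$
F=(1-b)\min\{s,\sigma'\}\min\{(1-\varepsilon)(1-t),\,1-c\}+(1+\sigma')\,b(1-c).
$$

It is concave in each variable, and its mixed differences in $(b,s)$ and $(c,s)$ are nonpositive. The slope of $F_b$ in $c$ is at most $\sigma'-(1+\sigma')<0$. Thus $F$ has diminishing increments.

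At the query, $F_a=0$, $F_c=O(\varepsilon)$, and both $F_b$ and $F_s$ equal $1-t+O(\varepsilon)$. The comparator value is $1+\sigma'$. Feasible diagonal values are at most

$$
(1-t)\min\{1,\sigma'\}+O(\varepsilon)\le\tfrac5{16}(1+\sigma')+O(\varepsilon).
$$

**Case 3: $\sigma\le4$ and $t<3/8$.** Put $\kappa=t^2/(1-t)+\varepsilon$ and $\ell=(1-c)\kappa-ca$. Take

$$
F=a+(1-b)\min\{0,\ell\}+b\ell.
$$

The function $\ell$ is nonincreasing and DR-submodular, so $\min\{0,\ell\}$ has diminishing increments. Moreover, $F_b=\ell_+$ is nonincreasing. Hence $F$ has diminishing increments. Since $a+\ell=(1-c)(a+\kappa)$, we also have $0\le F\le(1-c)(a+\kappa)$.

At the query, $\ell=\varepsilon(1-t)>0$, so $F=a+b\ell$ nearby. There $F_a=O(1)$, $F_s=0$, and $F_b,F_c=O(\varepsilon)$. The comparator value is $1+\kappa$, and diagonal values are at most $(1+\kappa)^2/4$. Their ratio is at most $\frac{49}{160}+\varepsilon$.

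**Smoothing and balancing.** In each case $F$ is nonnegative, Lipschitz, and polynomial near the query, with $F(1,0)\ge1$ and $\Delta_iF=O(\varepsilon)$.

In the variables $w=(u,v)$, replace $F(w)$ by $\mathbb EF((1-\delta)w+\delta\xi)$, where $\xi$ has a smooth density compactly supported in $(0,1)^4$. This function belongs to $\mathcal C$. As $\delta\to0$, it converges uniformly to $F$, and its gradient at the query converges to that of $F$.

Fix a small $\delta$. Cancel the two imbalances by adding nonnegative multiples, of size $O(\varepsilon)$, of $c$ or $1-c$ and of $b$ or $1-b$. The resulting function is balanced and satisfies

$$
\max_{p\in P}F(p,p)\le\big(\tfrac5{16}+O(\varepsilon)\big)F(1,0).
$$

For small $\varepsilon$, Lemma 5.1 applies with $\alpha=1/3$. □

## E Complete proof of Theorem 5.3

We show that the hypothesis of Lemma 5.1 holds for some vector of densities, with $P=[0,1]^n$, $k=2$, and $\alpha=1/2$. Suppose that it fails for all of them.

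A *certificate* for densities $x$ consists of points $z^1,z^2\in[0,1]^n$, a random $p\in[0,1]^n$, and real multipliers $\lambda_i^j$ such that

$$
S(F):=2\,\mathbb EF(p,p)-F(1,0)+\sum_{i,j}\lambda_i^j\,\Delta_iF(z^j)\ge0\qquad\text{for all }F\in\mathcal C. \tag{17}
$$

### E.1 Existence of bounded certificates

Fix rational densities and queries at which the hypothesis fails. For $F\in\mathcal C$ balanced at both queries, the functions $p\mapsto2F(p,p)-F(1,0)$ form a convex cone. This cone is disjoint from the open cone of strictly negative continuous functions. Separation and the Riesz representation theorem give a random $p$ such that

$$
S_0(F):=2\,\mathbb EF(p,p)-F(1,0)\ge0
$$

for every such $F$.

Write $\Delta F=(\Delta_iF(z^j))_{i,j}$. Adding a large multiple of $\Theta$ from (15) places any smooth function in $\mathcal C$ without changing $\Delta F$. Thus $\Delta(\mathcal C)$ is a linear space. On this space define

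$$
\nu(e)=\inf\{S_0(F):F\in\mathcal C,\ \Delta F=e\}.
$$

If $\Delta F=-\Delta F'$, then $S_0(F)+S_0(F')\ge0$. Hence $\nu$ is finite and sublinear, and so it dominates a linear functional $e\mapsto-\langle\lambda,e\rangle$. This proves (17).

Suppose now that all densities lie in $[\frac25,\frac35]$. Put $\Lambda_i=\lambda_i^1+\lambda_i^2$. Testing (17) on $u_i$ and $v_i$ gives $|\Lambda_i|\le5$. If $z^1=z^2$, we may take $\lambda_i^2=0$.

Otherwise, for each $i$ choose $l$ and $\eta\in\{0,1\}$ so that the two numbers $z_i^j+\eta z_l^j$ differ. Take a smooth concave $\varphi:[0,2]\to[0,2]$ with slope $1$ at the smaller number and slope $0$ at the larger. Test (17) on $\varphi(u_i+\eta y_l)$ and $\varphi(v_i+\eta y_l)$. Since $\Delta y_l=0$, this bounds one of the $|\lambda_i^j|$ by $10$. All multipliers are therefore bounded by $15$ in absolute value.

### E.2 Cut tests and a centered certificate

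For any certificate, define

$$
\delta_i=x_i-\tfrac12,\qquad\xi_i=p_i-\tfrac12,\qquad\mu_{il}=\sum_j\lambda_i^j\big(z_l^j-\tfrac12\big).
$$

Testing (17) on $u_i(1-v_l)$ and $v_i(1-u_l)$ gives, respectively,

$$
\begin{aligned}
S_{il}&:=2\,\mathbb Ep_i(1-p_l)-1+(1-x_i)\big(\tfrac12\Lambda_i-\mu_{il}\big)+x_l\big(\tfrac12\Lambda_l+\mu_{li}\big)\ge0,\\
S'_{il}&:=2\,\mathbb Ep_i(1-p_l)-x_i\big(\tfrac12\Lambda_i-\mu_{il}\big)-(1-x_l)\big(\tfrac12\Lambda_l+\mu_{li}\big)\ge0.
\end{aligned}
\tag{18}
$$

Adding them for $i=l$ yields

$$
\delta_i\mu_{ii}\ge\mathbb E\xi_i^2. \tag{19}
$$

Take bounded certificates for the densities $(\frac25,\frac12-\frac1N,\frac12+\frac1N,\frac35)$, with $N\ge10$. Along a subsequence, the queries and multipliers converge and the laws of $p$ converge weakly. Inequality (17) passes to the limit for each $F$. The limiting certificate has two pools of density $\frac12$. By (19), their diagonal entries of $\mu$ are respectively nonpositive and nonnegative.

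Merge these two pools by restricting (17) to functions that depend on them through

$$
u_0=\theta u_2+(1-\theta)u_3,\qquad v_0=\theta v_2+(1-\theta)v_3,\qquad\theta\in[0,1].
$$

Since their densities agree, this gives a certificate on three pools. Its merged query coordinates, multipliers, and action coordinate are the same convex combinations. The new entry $\mu_{00}$ is continuous in $\theta$, so it vanishes for some $\theta$.

We have obtained a certificate on pools labeled $-,0,+$ with

$$
(x_-,x_0,x_+)=(\tfrac25,\tfrac12,\tfrac35),\qquad\mu_{00}=0. \tag{20}
$$

By (19), $p_0=\frac12$ almost surely. Then $S_{00}=S'_{00}=0$, which gives $\Lambda_0=1$. For $l\in\{-,+\}$, adding four instances of (18) gives

$$
S_{0l}+S'_{0l}+S_{l0}+S'_{l0}=4\delta_l\mu_{l0}. \tag{21}
$$

If $\mu_{l0}=0$, all four terms vanish. The equations $S'_{0l}+S'_{l0}=0$, $S_{l0}+S'_{l0}=0$, and $S'_{l0}=0$ then give the first three conclusions below, and (19) gives the fourth:

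$$
\mu_{l0}=0\quad\Longrightarrow\quad\Lambda_l=1,\quad\mathbb E\xi_l=\tfrac12\delta_l,\quad\mu_{0l}=0,\quad\delta_l\mu_{ll}>0. \tag{22}
$$

### E.3 Both queries equal 1/2 on the middle pool

**At least one does.** Otherwise choose $\tau<\frac12$ with $\min\{z_0^j,1-z_0^j\}<\tau$ for both $j$. Let $\chi$ be smooth and convex, with $\chi=0$ on $[0,\tau]$, $0\le\chi'\le1$, and $\chi(\frac12)>0$. The function

$$
F=v_0(1-u_0)-\chi(v_0)\chi(1-u_0)
$$

is nonnegative and has nonpositive second derivatives. It agrees with $v_0(1-u_0)$ near both queries. Therefore $S(F)=S'_{00}-2\chi(\frac12)^2<0$, contradicting (17). We may assume $z_0^1=\frac12$.

**The other does too.** Suppose $b=|z_0^2-\frac12|>0$. By (20) and $\Lambda_0=1$, we have $(\lambda_0^1,\lambda_0^2)=(1,0)$. Choose a smooth, concave, nondecreasing $\varphi$ with $\varphi(a)=a$ on $[0,\frac12]$ and $\varphi(\frac12+b)=\frac12+\frac b4$.

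If $z_0^2<\frac12$, take $l=+$. By (21), $\mu_{+0}\ge0$ and $S'_{+0}\le\frac25\mu_{+0}$. The function $v_+\varphi(1-u_0)$ belongs to $\mathcal C$, and

$$
0\le S\big(v_+\varphi(1-u_0)\big)=S'_{+0}-\tfrac34x_+\mu_{+0}\le-\tfrac1{20}\mu_{+0}.
$$

The slope of $\varphi$ at the second query does not enter, because $\lambda_0^2=0$.

If $z_0^2>\frac12$, take $l=-$. Now (21) gives $\mu_{-0}\le0$ and $S'_{0-}\le-\frac25\mu_{-0}$. In the same way,

$$
0\le S\big(\varphi(v_0)(1-u_-)\big)=S'_{0-}+\tfrac34(1-x_-)\mu_{-0}\le\tfrac1{20}\mu_{-0}.
$$

In either case $\mu_{l0}=0$, and hence $\lambda_l^2=0$. By (22), $0=\mu_{0l}=z_l^1-\frac12$. These two facts give $\mu_{ll}=0$, contradicting the last conclusion of (22). Thus $z_0^1=z_0^2=\frac12$.

### E.4 The rank obstruction

We now have $\mu_{+0}=\mu_{-0}=0$, so (22) holds for both outer pools. In particular, $\mu_{++}>0>\mu_{--}$. Put

$$
\gamma=\sqrt{-\mu_{++}\mu_{--}}>0,\qquad\beta=\mu_{+-}-\mu_{-+}.
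$$

The equations $\mu_{0+}=\mu_{0-}=0$ say that the nonzero vector $(\lambda_0^1,\lambda_0^2)$ annihilates the $2\times2$ matrix $(z_l^j-\frac12)$, where $j\in\{1,2\}$ and $l\in\{-,+\}$. The matrix $(\mu_{il})_{i,l\in\{-,+\}}$ is therefore singular. Hence $\mu_{+-}\mu_{-+}=-\gamma^2$, and

$$
|\beta|\ge2\gamma. \tag{23}
$$

On the other hand, substituting (22) into (18) gives

$$
S_{+-}=-2\,\mathbb E\xi_+\xi_--\tfrac25\beta,\qquad S'_{+-}=-2\,\mathbb E\xi_+\xi_-+\tfrac35\beta.
$$

Both quantities are nonnegative. By Cauchy–Schwarz and (19),

$$
\tfrac25|\beta|\le-2\,\mathbb E\xi_+\xi_-\le2\sqrt{\mathbb E\xi_+^2\,\mathbb E\xi_-^2}\le\tfrac15\gamma.
$$

Thus $|\beta|\le\gamma/2$, contradicting (23). The hypothesis of Lemma 5.1 therefore holds for some vector of densities, and Theorem 5.3 follows. □
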